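# Precision gains from off-target infections that are not negative controls: sharp bounds under a common copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-target infections carry information about unmeasured exposure, and adjusting for them can sharpen a randomized prevention trial. Existing adjustments require a negative control outcome (NCO), an infection that treatment does not affect. We determine how much precision survives when every off-target infection may be affected. Treatment may change the distribution of each of $k$ continuous off-target event times arbitrarily, provided their copula is the same in both arms. We allow one independent dropout time with an arm-specific law, and use no baseline covariates.

We construct a rank-based estimator of the log relative risk that is regular for every copula and asymptotically no worse than Kaplan–Meier. It is semiparametrically efficient at smooth, positive copulas. When the infections share a time-constant multiplicative exposure, we prove a variance lower bound valid for every $k$. It equals the variance of an oracle who observes exposure, plus an explicit term inversely proportional to the exposure's Fisher information for scale. Our variance converges to this bound as $k\to\infty$ if the cumulative hazards are bounded away from zero.

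Under shared exposure and without dropout, one infection gives no gain. Two give a strictly positive gain whenever exposure is prognostic, except on an explicit family of exposure laws for which no number of infections helps.

## 1 Background

Much of the variation in infection risk within a prevention trial comes from exposure, which baseline covariates capture poorly. Infections with other pathogens transmitted by the same route are a natural proxy. Etievant, Sampson and Gail [1] adjusted for non-targeted human papillomavirus (HPV) types. Ashby et al. [2] extended the idea to a right-censored event time, using bacterial sexually transmitted infections in an HIV-1 prevention trial.

Both methods assume that treatment has no effect on the proxy. Ashby et al. list this assumption as one of their two limitations, and they propose the use of several infections as future work. There are good reasons to doubt the assumption in some trials. HPV vaccines cross-protect against some non-targeted types [3], and participants who know their treatment may change their behavior [4]. A behavioral change affects all infections at once, so the analyst cannot count on even one valid NCO.

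One might expect the gain to vanish in that case. An excess of infections in one arm could be a chance imbalance in exposure, which should be adjusted for, or a treatment effect, which should not. With one infection these explanations are indistinguishable. With two they are not. Suppose that only some participants are exposed, and that exposed participants acquire two infections independently. If $n_1$ participants in an arm acquire the first, $n_2$ the second and $n_{12}$ both, then $n_1n_2/n_{12}$ estimates the number exposed, whatever treatment does to the two infection rates. This is the classical capture–recapture argument [5].

We show that this phenomenon does not require a model for exposure, and we find its limits. In Section 2, we replace the NCO assumption with equality of copulas, derive the efficiency bound at smooth copulas, and attain it. Under shared exposure, we then give the exact price of dropping the NCO assumption as the number of infections grows, and characterize when two infections help. Section 3 gives closed-form examples, and Section 4 discusses related work and limitations. Proofs are in Appendix A.

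## 2 Methods

### 2.1 Notation and Data Structure

A trial assigns $n$ independent, identically distributed participants to arm $A=a\in\{0,1\}$ with probability $\pi_a>0$. Write $P_a$ and $E_a$ for probability and expectation given $A=a$. The primary event time is $Y$, and the off-target event times are $N=(N_1,\dots,N_k)$. All take values in $(0,\infty]$.

Surveillance for all infections stops at a recorded time $C\in(0,\tau]$, where $\tau$ is the administrative end of the study. "No dropout" means $C=\tau$. The observed data unit is
$$
O=\big(A,\ C,\ Y\wedge C,\ 1\{Y\le C\},\ (N_j\wedge C,\ 1\{N_j\le C\})_{j\le k}\big).
$$
Let $\mathcal F_t$ be the history of $(Y,N)$ through time $t$. We call $\mathcal F_\tau$ the full data. The notation $L_0^2$ refers to square-integrable functions with mean zero.

### 2.2 Estimand, Causal Assumptions, and Identification

Fix a landmark $t_0\le\tau$. Put $Z=1\{Y\le t_0\}$ and $p_a=E_aZ\in(0,1)$. As in [2], the estimand is
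$$
\psi=\log(p_1/p_0).
$$

**Assumption 1 (Randomization and independent dropout).** *Consistency and no interference hold, and $A$ is randomized. Moreover, $C\perp(Y,N)\mid A$, and $G_a(t):=P_a(C\ge t)$ satisfies $G_a(\tau)>0$. In each arm, the distribution function of $Y$ and the functions $F_{aj}(t):=P_a(N_j\le t)$ are continuous on $[0,\tau]$, with $q_{aj}:=F_{aj}(\tau)>0$.*

Under Assumption 1, $\psi$ is the causal log relative risk, and Kaplan–Meier curves estimate it consistently. We denote the asymptotic variance of that estimator by $\sigma^2_{\rm KM}$. The next assumption takes the place of the NCO assumption.

**Assumption 2 (Common copula).** *There is a random vector $V$, independent of $A$ and with uniform margins, such that $\{N_j\le t\}=\{V_j\le F_{Aj}(t)\}$ for all $j$ and all $t\le\tau$.*

No relation is imposed between $F_{0j}$ and $F_{1j}$, and the dependence of $Y$ on $(A,N)$ is unrestricted. Valid NCOs satisfy Assumption 2 with $F_{0j}=F_{1j}$. Let $\mathcal M$ be the model defined by Assumptions 1 and 2.

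The following structure is used only in Sections 2.5 and 3. The estimator does not rely on it.

**Assumption 3 (Shared exposure).** *There is an unmeasured $U\ge0$, independent of $A$, with $C\perp(U,Y,N)\mid A$. Given $(A,U)$, the times $Y,N_1,\dots,N_k$ are independent, and*
$$
P_a(N_j>t\mid U)=\exp\{-U\Lambda_{aj}(t)\},\qquad t\le\tau.
$$
*The law of $U$, the law of $Y$ given $(A,U)$, and the finite continuous cumulative hazards $\Lambda_{aj}$ are unknown.*

This is a shared frailty model [6]. It allows treatment to multiply the hazard of each infection by its own unknown function of time. Examples are waning cross-protection and a proportional increase in everyone's exposure.

Assumption 3 implies Assumption 2. Let $L(s)=Ee^{-sU}$, and let $X_j=\varepsilon_j/U$ for independent standard exponentials $\varepsilon_j$. We may take $\{N_j\le t\}=\{X_j\le\Lambda_{Aj}(t)\}$. Set $V_j=1-L(X_j)$ when $U>0$, and let $V_j$ be uniform on $(P(U>0),1)$ when $U=0$.

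### 2.3 Efficiency calculations

The bound has two ingredients. The first describes which functions of the off-target infections can still be adjusted for. Put
$$
q_j=\min(q_{0j},q_{1j}),\qquad W=(V_j\wedge q_j)_{j\le k}.
$$
Thus $W$ is the part of $V$ visible by time $\tau$ in both arms. For $l\in\{0,2,3,\dots\}^k$, define
$$
\varphi_l(v)=\prod_{j:\,l_j>0}(q_j-v_j)_+^{\,l_j}.
$$
Because the margins are unknown, a mean $E\varphi(V)$ must be estimated from within-arm ranks. The resulting influence function has the classical form [7]
$$
R\varphi(v)=\varphi(v)-E\varphi(V)+\sum_{j=1}^kE\big[\partial_j\varphi(V)\,(1\{v_j\le V_j\}-V_j)\big].\tag{1}
$$
Let $\mathcal G_k\subset L_0^2(W)$ be the closed linear span of the $R\varphi_l$.

The second ingredient accounts for dropout. Let $\mu_a$ be the finite measure on $(0,\tau)$ with $\mu_a(0,t)=1/G_a(t)-1$. Define
$$
K_ah=h+\int\{h-E_a(h\mid\mathcal F_t)\}\,\mu_a(dt),
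$$
$$
Q_a(h)=\operatorname{Cov}_a(h,K_ah)=\operatorname{Var}_a h+\int E_a\operatorname{Var}_a(h\mid\mathcal F_t)\,\mu_a(dt).
$$
Finally, set
$$
\Sigma(g)=\sum_{a=0}^1\frac{Q_a(Z/p_a-g)}{\pi_a},\qquad \sigma_k^2=\min_{g\in\mathcal G_k}\Sigma(g).\tag{2}
$$
Since $\operatorname{Var}_a\le Q_a\le\operatorname{Var}_a/G_a(\tau)$, there is a unique minimizer $g^*$. With $r_a=Z/p_a-1-g^*$, define
$$
\phi^*(O)=\frac{2A-1}{\pi_A}\,E[K_Ar_A\mid O].\tag{3}
$$

The lower bound uses one regularity condition.

**(C1)** For some $\bar q>\max_{a,j}q_{aj}$, the function $S(v)=P(V_1>v_1,\dots,V_k>v_k)$ is $k+1$ times continuously differentiable on $[0,\bar q]^k$. On this set, $f_B:=(-1)^{|B|}\partial_BS>0$ for every $B\subset\{1,\dots,k\}$, where $\partial_B=\prod_{j\in B}\partial_j$.

Under Assumption 3, $S(v)=L\{\sum_jL^{-1}(1-v_j)\}$, so (C1) holds whenever $EU^{k+1}<\infty$.

**Theorem 1 (Efficiency bound without a negative control).** *At every law in $\mathcal M$ satisfying (C1), the efficient influence function of $\psi$ is $\phi^*$, and $E\phi^{*2}=\sigma_k^2$. In particular, no regular estimator has asymptotic variance below $\sigma_k^2$.*

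Without dropout, (2) is the usual variance for covariate adjustment, except that the adjustment function must lie in $\mathcal G_k$. The next result shows that both multiple infections and their timing matter.

**Proposition 1 (Two settings with no gain).** *Suppose there is no dropout. The efficiency bound in $\mathcal M$ equals $\sigma^2_{\rm KM}$ in either of the following cases.*

*(a) $k=1$ and $q_{01},q_{11}<1$.*

*(b) Only the indicators $1\{N_j\le\tau\}$ of the off-target infections are recorded, (C1) holds, and $q_{0j}\ne q_{1j}$ for every $j$.*

Ashby et al. [2] argue that reducing event times to indicators loses precision. In setting (b) it loses the entire gain, for every $k$.

### 2.4 A rank-based estimator

Let $\mathbb P_{a,t}$ denote the average over arm-$a$ participants with $C\ge t$. Write $\mathbb P_a=\mathbb P_{a,\tau}$ for the average over those who complete follow-up, and $\mathbb P_n$ for the overall average. For completers, define
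$$
\widehat F_{aj}(t)=\mathbb P_a1\{N_j\le t\},\qquad \widehat V_{j}=\widehat F_{Aj}(N_j\wedge\tau),\qquad \widehat q_j=\min_a\widehat F_{aj}(\tau).
$$
Let $\widehat\varphi_l$ be $\varphi_l$ with $\widehat q$ in place of $q$. Put
$$
\omega_{a,t}=\frac{1\{A=a,\ C\ge t\}}{\pi_aG_a(t)},\qquad \omega=\omega_{1,\tau}-\omega_{0,\tau}.
$$

We start from $\widetilde\psi=\log(\mathbb P_1Z/\mathbb P_0Z)$, whose influence function is $\phi=\omega(Z/p_A-1)$. For $J$ a power of two, collect two kinds of contrasts in a vector $\widehat T$, and their influence functions in a vector $\zeta$.

* *Rank contrasts.* For $l\in\{0,2,\dots,J\}^k$, take $(\mathbb P_1-\mathbb P_0)\widehat\varphi_l(\widehat V)$, with influence function $\omega R\varphi_l$.
* *Dropout contrasts.* For each $a$, and all $x_0,\dots,x_k\le t$ in $\{0,\tau/J,\dots,\tau\}$, let $D=\{Y>x_0,N_1>x_1,\dots,N_k>x_k\}$. Take $(\mathbb P_{a,t}-\mathbb P_a)1_D$, with influence function $(\omega_{a,t}-\omega_{a,\tau})\{1_D-P_a(D)\}$.

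The rank contrasts compare patterns of co-infection after matching the arms on the incidence of each infection.

To obtain $\widehat\phi$ and $\widehat\zeta$, replace $\pi_aG_a(t)$ by its sample proportion, $(V,q)$ by $(\widehat V,\widehat q)$, and the remaining expectations by averages over completers in the participant's own arm. The estimator is
$$
\widehat\psi=\widetilde\psi-\widehat\beta^{\top}\widehat T,\qquad
\widehat\beta=\big(\mathbb P_n\widehat\zeta\widehat\zeta^{\top}+J^{-1}\mathrm{Id}\big)^{-1}\mathbb P_n\widehat\zeta\widehat\phi.\tag{4}
$$

**Theorem 2 (Asymptotic linearity).** *Fix $k$, and let $J\to\infty$ with $\log J=o(\log n)$. At every law in $\mathcal M$, the estimator $\widehat\psi$ is regular and*
$$
\sqrt n(\widehat\psi-\psi)=\sqrt n\,\mathbb P_n\phi^*+o_p(1)\ \rightsquigarrow\ N(0,\sigma_k^2).
$$
*Moreover, $\sigma_k^2\le\sigma^2_{\rm KM}$, and $\mathbb P_n(\widehat\phi-\widehat\beta^\top\widehat\zeta)^2$ is consistent for $\sigma_k^2$.*

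Theorem 2 needs neither (C1) nor a model for exposure.

### 2.5 The price of dropping the negative control assumption

We now evaluate the gain under Assumption 3. Define the relative risk functions
$$
m_a(u)=P_a(Z=1\mid U=u)/p_a,\qquad m=\pi_0m_1+\pi_1m_0.
$$
We say that exposure is prognostic if $m(U)$ is not constant.

Let $\sigma^2_{\rm or}$ be the efficiency bound for an oracle who records $U$ as a baseline covariate. Without dropout,
$$
\sigma^2_{\rm or}=\sigma^2_{\rm KM}-\frac{\operatorname{Var}m(U)}{\pi_0\pi_1}.\tag{5}
$$

Suppose that $\log U$, on the event $\{U>0\}$, has an absolutely continuous subdensity $f$. The score and Fisher information for the scale of $U$ are then
$$
\rho(U)=-1\{U>0\}\,\frac{f'}{f}(\log U),\qquad I=E\rho(U)^2.
$$
If there is no such subdensity, set $I=\infty$. Our main result concerns the quantity
$$
\boxed{\ \sigma_\infty^2=\sigma^2_{\rm or}+\frac{\operatorname{Cov}\{m(U),\rho(U)\}^2}{\pi_0\pi_1\,I}\ }\tag{6}
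$$
where the last term is zero when $I=\infty$.

**Theorem 3 (Sharp lower bound for any number of infections).** *Suppose Assumptions 1 and 3 hold.*

*(a) For every $k$, no regular estimator of $\psi$ has asymptotic variance below $\sigma_\infty^2$. This holds even if regularity is required only within the smaller model defined by Assumptions 1 and 3.*

*(b) Consider an infinite sequence of infections with $\inf_{a,j}\Lambda_{aj}(t)>0$ for each $t\in(0,\tau]$. Then $\sigma_k^2\downarrow\sigma_\infty^2$ as $k\to\infty$.*

No smoothness or moment condition on $U$ is needed. To interpret the theorem, note that many infections reveal each participant's exposure up to one unknown multiplier per arm. A chance imbalance in the direction $\rho$ looks like a proportional treatment effect and cannot be removed. Every other imbalance can. In the limit, therefore, arbitrary treatment effects on all the infections cost at most one direction of adjustment. When $I=\infty$, as for any discrete exposure, they cost nothing.

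The next theorem shows that if any number of infections can help, then two already do.

**Theorem 4 (Two infections suffice).** *Suppose Assumptions 1 and 3 hold, there is no dropout, exposure is prognostic, and $k\ge2$. The following are equivalent.*

*(i) $\sigma_k^2=\sigma^2_{\rm KM}$.*

*(ii) $\sigma_\infty^2=\sigma^2_{\rm KM}$.*

*(iii) $I<\infty$, and $\rho(U)=\gamma\{m(U)-1\}$ almost surely for some $\gamma\ne0$.*

*In particular, $\widehat\psi$ strictly improves on Kaplan–Meier unless $U$ has, on $(0,\infty)$, a density proportional to*
$$
u^{-1}\exp\Big\{-\gamma\int_1^u\frac{m(x)-1}{x}\,dx\Big\}.\tag{7}
$$

Exceptional laws do exist. Let $P_a(Z=1\mid U)=1-e^{-U}$ in both arms. For any $\gamma>0$ and $p\in(0,1)$, let $U$ have density proportional to
$$
u^{\gamma-1}\exp\Big\{-\frac\gamma p\int_0^u\frac{1-e^{-x}}x\,dx\Big\}.
$$
Then $\rho(u)=\gamma\{(1-e^{-u})/p-1\}$. The identity $E\rho(U)=0$ gives $p_0=p_1=p$, so (iii) holds. For these laws no regular estimator can gain anything once the NCO assumption is dropped.

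## 3 Numerical Examples

Throughout this section Assumptions 1 and 3 hold, there is no dropout, and exposure is prognostic. All numbers come from exact formulas. We first return to the example of Section 1.

**Proposition 2 (Exposed and unexposed participants).** *Let $U$ be Bernoulli$(w)$. Let $o_j=\exp\{\min_a\Lambda_{aj}(\tau)\}-1$, the odds of infection $j$ among the exposed in the arm where it is rarer. Then*
$$
\frac{\sigma^2_{\rm KM}-\sigma_k^2}{\sigma^2_{\rm KM}-\sigma^2_{\rm or}}=\frac{(1-w)\Omega}{1+(1-w)\Omega},\qquad \Omega=\prod_j(1+o_j)-1-\sum_jo_j.
$$
*If all $k$ infections are known to be valid NCOs, optimal adjustment gives the same formula with $\Omega=\prod_j(1+o_j)-1$.*

Table 1 takes $w=0.3$ and $o_j=1$. The primary risk in both arms is $0.5$ among the exposed and zero otherwise. Here two infections that may be affected by treatment are exactly as useful as one known NCO, and three are more useful than two known NCOs. With a primary risk of $0.15$ among the exposed, every entry is multiplied by about $0.27$.

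**Table 1.** Percentage reduction in asymptotic variance relative to Kaplan–Meier.

| Number of infections | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| All known to be NCOs | 17.0 | 27.9 | 34.2 | 37.6 | 41.2 |
| Common copula only | 0 | 17.0 | 30.3 | 36.4 | 41.2 |

For exposure laws with $I<\infty$, equations (5) and (6) show that many infections retain the fraction $1-\operatorname{Corr}\{m(U),\rho(U)\}^2$ of the oracle gain.

This simplifies for a rare primary outcome. Suppose $P_a(Z=1\mid U)=1-e^{-\theta_aU}$, with $EU=1$ and $\operatorname{Var}U=v\in(0,\infty)$, and let $\theta_0,\theta_1\to0$. Then $m(U)\to U$ in $L^2$, and $\operatorname{Cov}(m,\rho)=E\{Um'(U)\}\to1$ by Lemma 4 below. The retained fraction therefore tends to
$$
1-\frac1{Iv}.
$$
This is the relative slack in the Cramér–Rao inequality for the scale of $U$. It is zero for gamma exposure, so the most common frailty model is a worst case.

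**Table 2.** Limiting fraction of the oracle gain retained, with many infections and a rare primary outcome.

| Exposure law | $I$ | Fraction retained | At $v=4$ |
|---|---|---|---|
| Gamma | $1/v$ | $0$ | 0 |
| Log-normal | $1/\log(1+v)$ | $1-\log(1+v)/v$ | 0.60 |
| Inverse Gaussian | $1/v+1/2$ | $v/(2+v)$ | 0.67 |
| Discrete or Pareto | $\infty$ | $1$ | 1 |

## 4 Discussion

Off-target infections can improve a prevention trial even when none is a negative control. Under a common copula, the information comes from their dependence. Under shared exposure, (6) gives the exact limit of what they can deliver.

Several ingredients come from earlier work.

* The scores for unknown margins in Lemma 2 are a censored version of the copula score operator in [8, Section 4.7] and [9].
* Rank comparisons of two copulas have been used for testing [10].
* Efficient correction by a growing least-squares fit follows Peng and Schick [11].
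* The dropout calculation belongs to the theory of Robins and Rotnitzky [12].
* The term $1/(\pi_0\pi_1I)$ is the classical bound for a two-sample shift, which Athey et al. [13] study for treatment effects on an observed outcome. Here the shifted variable is latent and the shift is a nuisance.

Wolf, Koopmeiners and Vock [14] also borrow from secondary endpoints that treatment affects, using a structural equation model that includes the primary endpoint. We leave the primary outcome unmodeled. To our knowledge, the bound (2) for this problem, the limit (6) and the dichotomy in Theorem 4 are new.

The results have two main limitations. First, a common copula is weaker than the NCO assumption, but it is still an assumption. It can fail if cross-protection is all-or-nothing, or if treatment multiplies hazards while exposure varies within individuals over time. Second, our observation scheme is narrower than that of [2], which allows baseline covariates and separate censoring times. The theory is also asymptotic in $n$ for each fixed $k$, and we have not studied the finite-sample behavior of (4).

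It would be useful to extend the bound to infections detected only at scheduled visits. Proposition 1(b) shows that a single visit at a fixed time can remove the whole gain, so the visit schedule is likely to matter more here than it does for a valid NCO.

## A Key proofs

A *submodel* is a one-parameter family that is differentiable in quadratic mean, and $\dot\psi$ is the derivative of $\psi$ along it. We use three standard facts.

**(F1)** Along a submodel with score $s$, a regular estimator has asymptotic variance at least $\dot\psi^2/Es^2$. Suppose the scores form a linear space whose closure contains a function $\phi$ with $\dot\psi=E\phi s$ for all $s$. Then the supremum of these bounds is $E\phi^2$ [15, Section 25.3].

**(F2)** A statistic computed from a submodel again forms a submodel. Its score is the conditional expectation of the original score [8, Proposition A.5.5].

**(F3)** A distribution $F$ on $\mathbb R$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$ if and only if $(\int h'dF)^2\le c\int h^2dF$ for some $c$ and all compactly supported $C^1$ functions $h$ [16, Chapter 4, Theorem 4.2].

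### A.1 Theorem 1

The first lemma holds for any filtration, provided $C$ is independent of the full data given $A$. Write $\Pi_t=E_a(\cdot\mid\mathcal F_t)$ in arm $a$, so that $E(h\mid O)=\Pi_Ch$.

**Lemma 1.** *Let $\mathcal H$ be a closed space of mean-zero functions of a full-data variable that has the same law in both arms. Consider submodels that fix the law of $(A,C)$ and whose full-data scores $(s_0,s_1)$ form a linear space. Suppose its orthogonal complement in $L_0^2(P_0)\times L_0^2(P_1)$ is $\{(-g,g):g\in\mathcal H\}$. Then the efficient influence function relative to these submodels is (3), with $g^*$ minimizing $\Sigma$ over $\mathcal H$. Its variance is $\Sigma(g^*)$.*

*Proof.* The projections $\Pi_t$ are nested, so
$$
\Pi_cK_a=\frac{\Pi_c}{G_a(c)}-\int_{(0,c)}\Pi_t\,\mu_a(dt).
$$
Integrate over the law of $C$. On $(0,\tau)$ we have $P_a(C>t)\,\mu_a(dt)=P_a(C\in dt)/G_a(t)$. Everything therefore cancels except the atom at $\tau$, which contributes the identity operator. Hence
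$$
E_a[(\Pi_CK_ah)(\Pi_Cs)]=E_a[hs].\tag{8}
$$

By (F2), the observed score is $\Pi_Cs_A$. Using (8) and $E_1g^*s_1=E_0g^*s_0$,
$$
E[\phi^*\,\Pi_Cs_A]=E_1r_1s_1-E_0r_0s_0=\dot\psi.
$$
The first-order condition for $g^*$ is
$$
\sum_a\pi_a^{-1}E_a[g\,K_ar_a]=0\qquad(g\in\mathcal H).\tag{9}
$$
Thus $(-K_0r_0/\pi_0,\ K_1r_1/\pi_1)$ lies in the closure of the full-data scores. Its image $\phi^*$ lies in the closure of the observed scores. Finally, (8) gives $E\phi^{*2}=\Sigma(g^*)$. ∎

We next describe the effect of changing the margins. Assume (C1), and fix a vector $x$ with entries in $(0,\bar q]$. The density of $V\wedge x$ at $v$ is $f_B(v)$, where $B=\{j:v_j<x_j\}$. The dominating measure is the product over $j$ of Lebesgue measure on $[0,x_j)$ plus a unit mass at $x_j$.

For absolutely continuous functions $H_j$ with $H_j(0)=0$ and $H_j'\in L^2$, define
$$
\ell_H^x(v)=\sum_{j\in B}H_j'(v_j)+\sum_{j=1}^kH_j(v_j)\,\partial_j\log f_B(v).\tag{10}
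$$
By (C1), the map $H'\mapsto\ell_H^x$ is bounded in $L^2$.

Suppose now that each $H_j$ is $C^1$ and vanishes on $[\bar q,1]$, and let $\Gamma_\epsilon(v)=(v_j+\epsilon H_j(v_j))_j$. For small $\epsilon$, the vector $\Gamma_\epsilon^{-1}(V)\wedge x$ has density
$$
f_B(\Gamma_\epsilon v)\prod_{j\in B}\{1+\epsilon H_j'(v_j)\},
$$
and so has score $\ell_H^x$. The derivatives of these smooth $H_j$ are dense in $L^2[0,q_j]$.

**Lemma 2.** *Under (C1), the orthogonal complement of $\mathcal G_k$ in $L_0^2(W)$ is the set of all $\ell_H^q$.*

*Proof.* Differentiating expectations under $\Gamma_\epsilon^{-1}(V)$ gives $E\ell_H^q=0$ and
$$
E[\ell_H^q\varphi_l]=-\sum_jE[H_j(V_j)\partial_j\varphi_l(V)],\qquad E[\ell_H^q1\{V_j\le y\}]=H_j(y)\quad(y<q_j).
$$
These identities extend by continuity to all $H$.

For $g\in L_0^2(W)$, put $H_j^g(y)=E[g1\{V_j\le y\}]$. Its derivative is $E(g\mid V_j=y)$, which is in $L^2$. By (1),
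$$
E[g\,R\varphi_l]=E[g\varphi_l]+\sum_jE[H_j^g(V_j)\partial_j\varphi_l(V)]=E[(g-\ell^q_{H^g})\varphi_l].
$$
The $\varphi_l$ span a dense subspace of $L^2(W)$, by the Stone–Weierstrass theorem. Hence $g\perp\mathcal G_k$ if and only if $g=\ell^q_{H^g}$. Every $g=\ell_H^q$ has this property, because then $H_j^g=H_j$ on $[0,q_j]$. ∎

*Proof of Theorem 1.* Let $q^a=(q_{aj})_j$ and $W^a=V\wedge q^a$. In arm $a$, the off-target history through $\tau$ is almost surely equivalent to $W^a$.

Take a continuous mean-zero function $\alpha$ of $V\wedge\bar q$, a smooth $H$ as above, and bounded full-data functions $\eta_a$ with $E_a(\eta_a\mid W^a)=0$. Build a family of laws as follows.

1. Multiply the law of $V$ by $1+\epsilon\alpha$ in both arms.
2. In arm 1, replace $V$ by $\Gamma_\epsilon^{-1}(V)$.
3. Generate $N$ from the resulting vector through the original $F_{aj}$.
4. Generate $Y$ from its original conditional law given $A$ and the off-target history, multiplied by $1+\epsilon\eta_A$.

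Increasing coordinatewise maps preserve copulas, so this family lies in $\mathcal M$. By (C1) and continuity of $\alpha$, its likelihood ratio in arm $a$ is $1+\epsilon s_a+o(\epsilon)$ uniformly, where
$$
s_a=E(\alpha\mid W^a)+a\,\ell_H^{q^1}+\eta_a.
$$
These scores form a linear space. Let $(h_0,h_1)$ be orthogonal to it.

Varying $\eta_a$ shows that $h_a$ is a function of $W^a$. Varying $\alpha$ then gives $h_0(W^0)+h_1(W^1)=0$ almost surely.

By (C1), the law of $V\wedge\bar q$ has the same null sets as a product probability measure. Under that measure $W^0$ and $W^1$ are independent given $W$, since for each $j$ one of $W_j^0,W_j^1$ equals $W_j$. Therefore $h_1=-h_0=g(W)$ for some $g$.

Since $E(\ell_H^{q^1}\mid W)=\ell_H^q$ by (F2), varying $H$ and applying Lemma 2 gives $g\in\mathcal G_k$. Conversely, $(-g,g)$ is orthogonal to all these scores when $g\in\mathcal G_k$.

Lemma 1 and (F1) now give the lower bound. Step 4 of Appendix A.3 shows that $\dot\psi=E\phi^*s$ along every submodel of $\mathcal M$. Thus $\phi^*$ is the efficient influence function in $\mathcal M$. ∎

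### A.2 Proposition 1

(a) Condition (C1) holds with $S(v)=1-v$. Integration by parts in (1) gives $R\varphi=0$, so $\mathcal G_1=\{0\}$. Without dropout, $\Sigma(0)=\sigma^2_{\rm KM}$.

(b) Let $\Delta^a=(1\{V_j\le q_{aj}\})_j$. We may take $Y$ independent of $V$ given $(A,\Delta^A)$, because this leaves the law of the recorded data unchanged. The submodels above with $H=0$ then give the scores $E(\alpha\mid\Delta^a)+\eta_a$. Here $\eta_a$ is any bounded function of the recorded data with $E_a(\eta_a\mid\Delta^a)=0$.

A pair orthogonal to these scores satisfies $h_0(\Delta^0)+h_1(\Delta^1)=0$ almost surely. On a small neighborhood of the point $q^1$, the vector $\Delta^0$ is constant. On the same neighborhood, $\Delta^1$ takes all $2^k$ values with positive probability, by (C1). So $h_1$ is constant, and $h_0=h_1=0$. Lemma 1 applies with $\mathcal H=\{0\}$, and the unadjusted estimator attains the resulting bound. ∎

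### A.3 Theorem 2

**Step 1: $\phi^*$ is a least-squares residual.** Let $\mathcal Z$ be the closed span of the components of $\zeta$ over all $J$. Let $\mathcal D$ be the closed span of the dropout components alone. We show that $\phi^*\perp\mathcal Z$ and $\phi-\phi^*\in\mathcal Z$.

For $h$ measurable with respect to $\mathcal F_t$, we have $E[\omega_{a,t}h\,\Pi_Cs_A]=E_a[hs_a]$. Hence $\mathcal D$ is orthogonal to
$$
\mathcal S=\{\Pi_Cs_A+b(A,C):s_a\in L_0^2(P_a),\ b\in L^2\}.
$$
In fact $\mathcal D=\mathcal S^\perp$. To see this, let $z$ be orthogonal to both spaces. Let $s_a\in L_0^2(P_a)$ be the full-data function that equals $z$ on $\{A=a,C=\tau\}$. For each $(a,t,D)$ defining a dropout contrast,
$$
E[z\omega_{a,t}1_D]=E[z\omega_{a,\tau}1_D]=E_a[s_a1_D]=E[(\Pi_Cs_A)\,\omega_{a,t}1_D].
$$
The events $\{A=a,C\ge t\}\cap D$, together with the empty set, are closed under intersection. They generate $\sigma(O)$ up to null sets, because an event time equals $C$ with probability zero. So $z=\Pi_Cs_A\in\mathcal S$, which forces $z=0$.

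Now $\phi^*\in\mathcal S$, so $\phi^*\perp\mathcal D$. Also $\phi^*\perp\omega g$ for $g\in\mathcal G_k$, by the first-order condition (9). By (8), $\omega r_A-\phi^*\perp\mathcal S$. Hence
$$
\phi-\phi^*=\omega g^*+(\omega r_A-\phi^*)\in\mathcal Z.
$$

**Step 2: expansions.** Write $\widetilde O(a_n)$ for $O_p(J^ca_n)$, where $c$ depends only on $k$. The number of contrasts and the suprema of their influence functions are bounded by powers of $J$. Chebyshev's inequality and a union bound therefore make each estimate below uniform over the contrasts.

Given all $(A_i,C_i)$, the completers in arm $a$ are an independent sample from $P_a$. Let $\widehat U_{aj}$ be the empirical distribution function of their $V_j$. Then $\widehat F_{aj}=\widehat U_{aj}\circ F_{aj}$, and
$$
(\widehat q_j-\widehat V_j)_+=\{\widehat q_j-\widehat U_{aj}(V_j)\}_+.
$$
Both $\sup_y|\widehat U_{aj}(y)-y|$ and $|\widehat q_j-q_j|$ are $O_p(n^{-1/2})$. The gradient of $\varphi_l$ is Lipschitz with constant $O(J^2)$ on the relevant range. Taylor's theorem gives
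$$
\widehat\varphi_l(\widehat V)=\varphi_l(V)+\sum_j\partial_j\varphi_l(V)\{\widehat U_{aj}(V_j)-V_j-(\widehat q_j-q_j)\}+\widetilde O(n^{-1}).
$$

After averaging, the terms containing $\widehat U_{aj}(V_j)-V_j$ are V-statistics with kernels $\partial_j\varphi_l(v)(1\{v_j'\le v_j\}-v_j)$. Their linear parts form the sum in (1), and their remainders have $L^2$ norm $O(J/n)$. Thus
$$
\mathbb P_a\widehat\varphi_l(\widehat V)=E\varphi_l+\mathbb P_aR\varphi_l-\sum_j(\widehat q_j-q_j)E\partial_j\varphi_l+\widetilde O(n^{-1}).
$$
The first and third terms are the same in both arms, so they cancel in the contrast. The dropout contrasts and $\widetilde\psi$ are smooth functions of sample proportions. We conclude that
$$
\widehat T=\mathbb P_n\zeta+\widetilde O(n^{-1}),\qquad \widetilde\psi-\psi=\mathbb P_n\phi+O_p(n^{-1}).\tag{11}
$$
The constants depend only on $k$ and on lower bounds for $\pi_a$, $p_a$ and $G_a(\tau)$.

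For the estimated influence functions, consider completers $i,i'$ in one arm. If $\partial_j\widehat\varphi_l(\widehat V_{i'})\ne0$, then $\widehat V_{i'j}<\widehat q_j$, and so
$$
1\{\widehat V_{ij}\le\widehat V_{i'j}\}=1\{V_{ij}\le V_{i'j}\}.
$$
The Lipschitz bound and the maximal inequality for empirical processes indexed by half-lines now give
$$
\max_i\big(|\widehat\zeta_i-\zeta_i|+|\widehat\phi_i-\phi_i|\big)=\widetilde O(n^{-1/2}).\tag{12}
$$

**Step 3: the regression.** Let $\beta_J$ minimize $E(\phi-\beta^\top\zeta)^2+|\beta|^2/J$. Then $|\beta_J|^2\le JE\phi^2$. The sets of contrasts are nested, so comparison with any fixed finite linear combination gives
$$
\limsup_JE(\phi-\beta_J^\top\zeta)^2\le E\phi^{*2}.
$$
By Step 1 and Pythagoras' theorem, $\phi-\beta_J^\top\zeta\to\phi^*$ in $L^2$.

The inverse matrix in (4) has norm at most $J$. Together with (12), this gives $|\widehat\beta-\beta_J|=\widetilde O(n^{-1/2})$. Since $J=n^{o(1)}$, equation (11) yields
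$$
\widehat\psi-\psi=\mathbb P_n(\phi-\beta_J^\top\zeta)+\widetilde O(n^{-1})=\mathbb P_n\phi^*+o_p(n^{-1/2}).
$$
The same bounds prove consistency of the variance estimator, and $E\phi^{*2}=\sigma_k^2$ by (8).

**Step 4: regularity.** Take any submodel of $\mathcal M$ with observed score $s$, and sample at parameter value $n^{-1/2}$. Fix one contrast $\widehat T_j$.

Expansion (11) holds uniformly along this sequence of laws, with bounded summands that are centered under each law. Any weak limit of $\sqrt n\widehat T_j$ therefore has mean zero. By Le Cam's third lemma, that mean is $E\zeta_js$. Hence $s\perp\mathcal Z$.

The parameter $\psi$ is a smooth function of observed proportions, with $\dot\psi=E\phi s$. So $\dot\psi=E\phi^*s$, and a second application of Le Cam's third lemma gives regularity.

**Step 5: comparison with Kaplan–Meier.** We have $\sigma_k^2\le\Sigma(0)$. Replacing $\mathcal F_t$ by the history of $Y$ alone can only increase $\Sigma(0)$. For that history, write $S_a(t)=P_a(Y>t)$. Then $\operatorname{Var}_a(\Pi_tZ)=S_a(t_0)^2\{1/S_a(t\wedge t_0)-1\}$, and Fubini's theorem gives
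$$
Q_a(Z)=S_a(t_0)^2\int_0^{t_0}\frac{d(1/S_a)}{G_a}.
$$
This is the asymptotic variance of the Kaplan–Meier estimator in arm $a$. ∎

### A.4 Theorem 3

Define $\Sigma^U$ as in (2), using the filtration generated by $U$ and the history of $Y$. For $g\in L_0^2(U)$, the integral in $Q_a(Z/p_a-g)$ does not depend on $g$. Expanding the variances gives
$$
\Sigma^U(g)=\sigma^2_{\rm or}+\frac{E\{g-(m-1)\}^2}{\pi_0\pi_1}.\tag{13}
$$
The constant is the oracle bound by Lemma 1, applied to the submodels with $c=0$ constructed in part (a) below.

Let $\mathcal H=\{g\in L_0^2(U):Eg\rho=0\}$ if $I<\infty$, and $\mathcal H=L_0^2(U)$ otherwise. Then (13) shows that
$$
\sigma_\infty^2=\min_{g\in\mathcal H}\Sigma^U(g).\tag{14}
$$

*Proof of part (a).* Take a bounded $\alpha\in L_0^2(U)$ and a constant $c$, with $c=0$ if $I=\infty$. Take bounded functions $\eta_a$ of $U$ and the history of $Y$, with $E_a(\eta_a\mid U)=0$. Build a family of laws as follows.

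1. Multiply the law of $U$ by $1+\epsilon\alpha$.
2. Multiply every $\Lambda_{1j}$ by $e^{\epsilon c}$, and put $U'=e^{\epsilon cA}U$.
3. Generate $Y$ from the original conditional law evaluated at $(A,U')$, multiplied by $1+\epsilon\eta_A$. If $c\ne0$, use any fixed atomless law, with $\eta_A=0$, where $f(\log U')=0$.

This family satisfies Assumptions 1 and 3.

Consider the experiment that records $(A,U',C)$ and the history of $Y$ through $C$. In arm 1, the subdensity of $\log U'$ is a translate of the tilted subdensity of $\log U$. When $I<\infty$, $\sqrt f$ has a square-integrable derivative, so translation is differentiable in $L^2$. The full-data scores are therefore
$$
s_a=\alpha+ac\rho+\eta_a.
$$
Their orthogonal complement is $\{(-g,g):g\in\mathcal H\}$. By Lemma 1 and (14), the bound in this experiment is $\sigma_\infty^2$.

Given $(A,U')$, infection $j$ has cumulative hazard $U'$ times the original $\Lambda_{Aj}$. The actual data can thus be simulated from this experiment by a rule that does not involve $\epsilon$. By (F2), their scores have no larger variance. Part (a) follows from (F1). ∎

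For part (b), put
$$
b_j=\min_a\Lambda_{aj}(\tau),\qquad e_s(U)=\frac{e^{-sU}-L(s)}{L'(s)}\quad(s>0).
$$
The function $L$ is analytic on $(0,\infty)$, and $L'<0$ there.

**Lemma 3.** *Let $B\subset\{1,\dots,k\}$ be nonempty, let $0<s_j<b_j$ for $j\in B$, and put $s_B=\sum_{j\in B}s_j$. Then*
$$
\xi_{B,s}=\prod_{j\in B}1\{X_j>s_j\}-L(s_B)-\sum_{j\in B}\frac{L'(s_B)}{L'(s_j)}\big[1\{X_j>s_j\}-L(s_j)\big]
$$
*belongs to $\mathcal G_k$, and*
$$
E(\xi_{B,s}\mid U)=L'(s_B)\Big\{e_{s_B}-\sum_{j\in B}e_{s_j}\Big\}.\tag{15}
$$

*Proof.* Let $\varphi=\prod_{j\in B}\chi_j(v_j)$, where each $\chi_j$ is a distribution function with a continuous density supported inside $(0,q_j)$. On $[0,q_j]$, each $\chi_j'$ is a uniform limit of polynomials in $q_j-v_j$ with no constant term. So $\varphi$ is a $C^1$ limit of linear combinations of the $\varphi_l$, and $R\varphi\in\mathcal G_k$.

Let $S_B(y)=L\{\sum_{j\in B}L^{-1}(1-y_j)\}$. By Fubini's theorem, $R\varphi(V)$ is the integral against $\prod_jd\chi_j(y_j)$ of
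$$
\prod_{j\in B}1\{V_j>y_j\}-S_B(y)-\sum_{j\in B}\partial_jS_B(y)\,(1\{V_j\le y_j\}-y_j).
$$
This expression is $L^2$-continuous in $y$. It equals $\xi_{B,s}$ at $y_j=1-L(s_j)$. Letting each $\chi_j$ concentrate at that point proves membership. Equation (15) follows from conditional independence of the $X_j$. ∎

Let $\mathcal E$ be the linear span of the functions $u\mapsto e^{-su}$, $s\ge0$. It is dense in $L^2(U)$. Define $\lambda(h)=E\{Uh'(U)\}$, and note that $\lambda(e_s)=s$.

**Lemma 4.** *(i) If $I<\infty$, then $\lambda(h)=Eh\rho$ for $h\in\mathcal E$.*

*(ii) If $\lambda(h)^2\le c\operatorname{Var}h(U)$ on $\mathcal E$ for some $c$, then $I<\infty$.*

*(iii) The set $\{h-Eh:h\in\mathcal E,\ \lambda(h)=0\}$ is dense in $\mathcal H$.*

*Proof.* (i) Integrate by parts in $\log u$. The boundary terms vanish because $h$ is bounded and $f,f'$ are integrable.

(ii) A compactly supported $C^1$ function $h$ on $(0,\infty)$ can be written as $\bar h(e^{-u})$, with $\bar h\in C^1[0,1]$. Approximate $\bar h$ in $C^1$ by polynomials. Since $ue^{-u}$ is bounded, this approximates both $h(u)$ and $uh'(u)$ uniformly. Hence $\lambda(h)^2\le cEh^2$. Apply (F3) to the law of $\log U$ given $U>0$.

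(iii) Given $g\in\mathcal H$, choose $h_r\in\mathcal E$ with $h_r\to g$ in $L^2$. If $I<\infty$, then $\lambda(h_r)\to Eg\rho=0$, and we replace $h_r$ by $h_r-\lambda(h_r)e_1$. If $I=\infty$, part (ii) gives $\bar h_r\in\mathcal E$ with $\lambda(\bar h_r)=1$ and $\lambda(h_r)^2\operatorname{Var}\bar h_r\to0$. We then replace $h_r$ by $h_r-\lambda(h_r)\bar h_r$. In both cases the centered replacements converge to $g$. ∎

*Proof of part (b).* The spaces $\mathcal G_k$ and the histories increase with $k$, so $\sigma_k^2$ is nonincreasing. By part (a) and Theorem 2, $\sigma_k^2\ge\sigma_\infty^2$.

Let $\mathcal G_\infty$ be the closure of $\bigcup_k\mathcal G_k$. We first show that $\mathcal H\subset\mathcal G_\infty$. Fix $0<s<\inf_jb_j$ and a positive integer $r$. Average $\xi_{B,s}$ over disjoint blocks $B$ of size $r$, with every $s_j=s$. Given $U$, the terms are bounded, independent and identically distributed. The averages therefore converge in $L^2$ to (15), and $e_{rs}-re_s\in\mathcal G_\infty$.

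Two positive numbers $x,y$ with rational ratio are multiples of a common small $s$. So $e_x/x-e_y/y\in\mathcal G_\infty$ for such pairs, and by continuity for all $x,y>0$. Since $\lambda(e_x/x)=1$, these differences span the set in Lemma 4(iii). Hence $\mathcal H\subset\mathcal G_\infty$.

Write $\Sigma_k$ for the functional in (2) based on the first $k$ infections. The formula defining it makes sense for any square-integrable $g$. Fix $g\in\mathcal H$, and choose $g_k\in\mathcal G_k$ with $g_k\to g$. The bound $Q_a\le\operatorname{Var}_a/G_a(\tau)$ is uniform in $k$, so $\Sigma_k(g_k)-\Sigma_k(g)\to0$.

For $t>0$, choose $0<s\le\inf_{a,j}\Lambda_{aj}(t)$. In each arm, the indicators $1\{X_j>s\}$ are determined by the history through $t$, and their averages converge to $e^{-sU}$. The history of all the infections through $t$ therefore determines $U$. Given $(A,U)$, it carries no further information about $Y$.

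Martingale convergence and dominated convergence now give $\Sigma_k(g)\to\Sigma^U(g)$. Thus $\lim_k\sigma_k^2\le\Sigma^U(g)$ for every $g\in\mathcal H$, and (14) completes the proof. ∎

### A.5 Theorem 4

By (5), (6) and the equality case of the Cauchy–Schwarz inequality, (ii) and (iii) are equivalent. Since $\sigma_\infty^2\le\sigma_k^2\le\sigma^2_{\rm KM}$, (ii) implies (i). It remains to show that (i) implies (iii).

Without dropout, conditional independence of $Y$ and $N$ gives
$$
\Sigma(g)=\sigma^2_{\rm KM}+\frac{Eg^2-2E[(m-1)g]}{\pi_0\pi_1},\qquad g\in L_0^2(W).\tag{16}
$$
So (i) holds only if $m(U)-1\perp\mathcal G_k$.

Let $\kappa(s)=E[(m-1)e_s]$, which is analytic on $(0,\infty)$. Lemma 3 with $B=\{1,2\}$ yields
$$
\kappa(s_1+s_2)=\kappa(s_1)+\kappa(s_2),\qquad 0<s_1<b_1,\quad 0<s_2<b_2.
$$
Differentiating once in each variable shows that $\kappa''$ vanishes on an interval, and hence everywhere. The equation then forces $\kappa(s)=cs$ for some constant $c$. Since $\lambda(e_s)=s$, we obtain
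$$
\operatorname{Cov}\{m(U),h(U)\}=c\,\lambda(h)\qquad(h\in\mathcal E).
$$

The space $\mathcal E$ is dense and $m(U)$ is not constant, so $c\ne0$. The Cauchy–Schwarz inequality and Lemma 4(ii) give $I<\infty$. Lemma 4(i) then gives $m-1=c\rho$, which is (iii).

Finally, (iii) says that $f'(x)=-\gamma\{m(e^x)-1\}f(x)$ almost everywhere. Because $m$ is bounded, this linear equation determines $f$ up to a constant factor. Its solution is (7). ∎

### A.6 Proposition 2

Here $m-1$ is a nonzero multiple of $U-w$. By (5) and (16), the required fraction is the squared norm of the projection of $U-w$ onto $\mathcal G_k$, divided by $w(1-w)$. For $k=1$ both sides of the formula vanish, so assume $k\ge2$.

We have $S(v)=1-w+w\prod_j(1-v_j/w)$ on $[0,w)^k$, so (C1) holds. Formula (10) becomes
$$
\ell_H^q=E\Big[U\sum_jd_j(W_j)\ \Big|\ W\Big],
$$
where $d_j=H_j'$ on $[0,q_j)$ and $d_j(q_j)=-H_j(q_j)/(w-q_j)$. As $H_j$ varies, $d_j$ ranges over all square-integrable functions of $W_j$ with mean zero given $U=1$.

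Put $d_j^0=(1+o_j)1\{W_j=q_j\}-1$. Given $U=1$, these variables are independent, with mean zero and variances $o_j$. Define
$$
M=\prod_j(1+d_j^0)-1-\sum_jd_j^0=\sum_{|B|\ge2}\ \prod_{j\in B}d_j^0,\qquad g=1-w-M/\Omega.
$$
Given $U=1$, the variable $M$ has mean zero and variance $\Omega$, and it is orthogonal to every function of a single $W_j$. Given $U=0$, it equals $\Omega$. By Lemma 2, $g\in\mathcal G_k$. Also,
$$
\operatorname{Cov}(g,U)=w(1-w),\qquad \operatorname{Var}g=w(1-w)+w/\Omega.
$$

Consider $g$, $\ell=E(U\sum_jd_j^0\mid W)$ and $E(U-w\mid W)$. All three lie in the mean-zero part of the span of $1$, $1\{W=q\}$ and $\sum_jd_j^0$, which has dimension at most two. The first two are nonzero, with $g\in\mathcal G_k$ and $\ell\perp\mathcal G_k$. The projection of $U-w$ onto $\mathcal G_k$ is therefore its projection onto $g$. The fraction is
$$
\frac{w(1-w)}{w(1-w)+w/\Omega}=\frac{(1-w)\Omega}{1+(1-w)\Omega}.
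$$

With known NCOs and no dropout, $W$ acts as a baseline covariate, and (16) is minimized over all of $L_0^2(W)$. The fraction is then $1-E\operatorname{Var}(U\mid W)/\operatorname{Var}U$. Exposure is uncertain only on $\{W=q\}$, and Bayes' rule gives
$$
\frac{E\operatorname{Var}(U\mid W)}{\operatorname{Var}U}=\frac1{w+(1-w)\prod_j(1+o_j)}.
$$
This yields the stated formula with $\Omega=\prod_j(1+o_j)-1$. ∎
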